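\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\F}{\mathcal F}
\newcommand{\Pl}{\mathcal P}
\newcommand{\W}{\mathcal W}
\newcommand{\C}{\mathcal C}
\newcommand{\tY}{\widetilde Y}
\newcommand{\tZ}{\widetilde Z}

\title{Bridge numbers and meridional ranks of highly twisted links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves the meridional rank conjecture of Cappell and Shaneson for every link with a prime, twist-reduced diagram in which each of the $t\geq 2$ twist regions has at least $7t+4$ crossings. There is no other condition on the shape of the diagram or on the twisting. For these links, the bridge number and the meridional rank both equal an explicit integer $\lambda$ that depends only on how the twist regions are arranged in the plane. In fact, $7\lambda+4$ crossings per region suffice. For fixed $r$, this gives a polynomial-time test for bridge number at most $r$ on prime, twist-reduced diagrams with at least $7r+11$ crossings per region.
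\end{abstract}

\section{Introduction}
The \textit{bridge number} $b(K)$ of a link $K$ in the 3-sphere is the least number of local maxima in any position of $K$. Its algebraic counterpart is the \textit{meridional rank} $\mu(K)$, the least number of meridians that generate the link group. One meridian at each maximum is enough, so $\mu(K)\leq b(K)$. Cappell and Shaneson asked whether equality always holds \cite[Problem 1.11]{Kirby}. This is known as the \textit{meridional rank conjecture}.

The conjecture matters for computation. Pongtanapaisan, Vo and Nguyen \cite{PVN} trained classifiers to predict the bridge number from a Gauss code, with the conjecture as one motivation. Their labels rest on matching an upper bound, the Wirtinger number of a diagram \cite{BKVV}, with lower bounds such as those from Coxeter quotients and quandle colorings. Nothing guarantees that these bounds meet. One would like a quantity that can be read from the diagram and is provably equal to both $b$ and $\mu$.

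Equality is known for torus links \cite{RZ}, Montesinos links \cite{BZie}, generalized Montesinos links \cite{LM}, links of meridional rank two \cite{BZim}, certain graph knots \cite{BDJW} and certain iterated Whitehead doubles \cite{GGLW}, among others. The closest results to ours are those of Baader, Blair and Kjuchukova \cite{BBK} and their sequel with Misev \cite{BBKM}. They use Coxeter quotients to treat large classes of arborescent links, as well as links whose twist regions are the bands of a single checkerboard surface. These results need very little twisting, but the diagram must have a special shape.

In this work, the shape is arbitrary and we ask for more twisting. To a prime, twist-reduced diagram $D$ with $t\geq2$ twist regions we attach an integer $\lambda(D)\leq t$, the value of a minimization problem on a planar cubic graph. We prove that
\[
\mu(K)=b(K)=\lambda(D)
\]
whenever each twist region has at least $7\lambda(D)+4$ crossings (Theorem \ref{thm:main}). Thus, for every such arrangement of twist regions, the conjecture holds for a set of twisting numbers of density one.

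The two inequalities have separate proofs. For $b\leq\lambda$, we adapt the extremal path argument from Seb\H{o}'s proof of Seymour's theorem on $T$-joins \cite{Sebo}. The savings in critical points are of the kind that underlie the plain sphere number of Blair, Kjuchukova and Pfaff \cite{BKP} and the ghost arcs of Taylor and Tomova \cite{TT}. For $\lambda\leq\mu$, we study an arbitrary generating set of meridians directly. We lift it to a square complex modeled on the polyhedral decomposition of a fully augmented link \cite{Lackenby,FP}. There we combine Stallings folds \cite{Stallings}, ping-pong, and a shortening argument in the style of Arzhantseva and Ol'shanskii \cite{AO}.

\subsection*{Plan of the paper}
Section \ref{sec:prelim} defines $\lambda$ and states the main theorem. Section \ref{sec:upper} proves the upper bound for the bridge number, and Section \ref{sec:lower} proves the lower bound for the meridional rank. Section \ref{sec:compute} combines them and gives the algorithm. Section \ref{sec:concl} lists what remains open.

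\section{Preliminaries}\label{sec:prelim}
\subsection{Diagrams and their twist graphs}
A \textit{twist region} of a connected link diagram $D\subset S^2$ is a maximal chain of bigons. We assume that every crossing lies in such a chain, and that each twist region $v$ consists of $n_v\geq2$ half twists of the same handedness. The diagram is \textit{prime} if every simple closed curve meeting it transversely in two points has no crossings on one side. It is \textit{twist-reduced} if two crossings with a common pair of opposite faces always lie in the same twist region. Throughout, $D$ is a prime, twist-reduced diagram of a link $K$, with $t\geq2$ twist regions.

\begin{definition}
Replace each twist region by an edge running along its length, joined at each end to the two strands that leave there. The result is a cubic plane graph $\Gamma$, the \textit{twist graph}. It has $t$ \textit{twist edges} and $2t$ other edges, called \textit{arcs}. Its set of $t+2$ faces is denoted by $\F$.
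\end{definition}

The two faces along the twist edge $v$ are its \textit{sides} $L_v,R_v$. The other faces at its endpoints are its \textit{ends} $T_v,B_v$. Two faces are \textit{adjacent} if they share an arc. Since $D$ is prime and $t\geq2$, the four faces at $v$ are distinct, and two faces share at most one arc. Since $D$ is twist-reduced, different twist regions have different pairs of sides. The sides of $v$ have the same checkerboard color, so they are not adjacent.

Hence the dual of $\Gamma$ is a simplicial triangulation $\Delta$ of $S^2$ with vertex set $\F$. Its edges are the adjacent pairs and the pairs of sides. Its triangles are
\[
\Theta_v=\{L_v,R_v,T_v\}\qquad\text{and}\qquad\Theta'_v=\{L_v,R_v,B_v\}.
\]

\subsection{The bending number: a combinatorial complexity}
\begin{definition}
A \textit{weighting} assigns an integer $w(e)$ to each edge of $\Gamma$ so that every twist edge has weight $-1$ and every cycle has positive even total weight. The \textit{bending number} is
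\[
\lambda(D)=\min_w\ \frac12\sum_{\text{arcs }e}\bigl(w(e)-1\bigr).
\]
\end{definition}

To see where this comes from, draw $D$ with every twist region vertical, and let $w(e)-1$ be the number of extrema on the arc $e$. The weight of a cycle is then its total number of extrema, which is positive and even. The definition keeps only this condition, and it allows an arc to have a negative number of extrema.

\begin{theorem}\label{thm:main}
Let $D$ be a prime, twist-reduced diagram of a link $K$ with $t\geq2$ twist regions, each having at least $n$ crossings. Then
\[
\min\Bigl\{\lambda(D),\Bigl\lfloor\frac{n-4}{7}\Bigr\rfloor\Bigr\}\ \leq\ \mu(K)\ \leq\ b(K)\ \leq\ \lambda(D)\ \leq\ t.
\]
In particular, $\mu(K)=b(K)=\lambda(D)$ if $n\geq7\lambda(D)+4$, and hence if $n\geq 7t+4$.
\end{theorem}

\begin{example}
Suppose a checkerboard coloring of $\F$ has $\beta$ black faces, and that $t'$ twist regions have black ends. Each arc lies on one black face. Adding the conditions for the boundaries of these faces gives $\lambda(D)\geq\beta-t'$.

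Now let $D$ be a $2m$-plat with vertical twist regions, and make the faces between strands $2i-1$ and $2i$ black. Then $\beta-t'=m$, and the plat itself gives $\lambda(D)\leq m$. So $\mu=b=m$ once $n\geq7m+4$, whatever the length of the plat. For long plats of a standard form, the bridge number was found by Johnson and Moriah \cite{JM}, who need only $n\geq3$.
\end{example}

\section{Estimation from weightings: an upper bound for $b$}\label{sec:upper}
A \textit{tangle} is a ball $B$ with a properly embedded 1-manifold $\tau$ that has at least one arc. Let $c(\tau)$ be the least number of critical points of the height on $\tau$, over all identifications of $B$ with $D^2\times[0,1]$ that put every endpoint on the bottom disk.

A disk in $\partial B$ containing all the endpoints, or all but a specified one, is unique up to isotopy. Changing the identification on such a disk only inserts a braid. We may therefore stack these cylinders along prescribed gluing maps without creating critical points.

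\begin{lemma}\label{lem:rotate}
For any endpoint $a$ of $\tau$, there is an identification that puts $a$ on the top disk and all other endpoints on the bottom disk, and has $c(\tau)-1$ critical points.
\end{lemma}

\begin{proof}
Take a position realizing $c(\tau)$, and complete the level disks to the concentric spheres of a round ball. Follow $\tau$ from $a$ to its first critical point. Push that point to the center along a monotone path missing the rest of $\tau$. After a level-preserving homeomorphism, the strand from $a$ to the center is a radius.

Delete a small ball about the center together with a thin cone about this radius. The deleted part is a ball with an unknotted arc, attached along a once-punctured disk, so the homeomorphism type is unchanged. What remains is the required cylinder.
\end{proof}

\begin{lemma}\label{lem:star}
Consider a finite graph with edge weights $\pm1$, in which some edge is negative and every cycle has positive even weight. There is a vertex $u$ with these properties.
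\begin{enumerate}
\item[(i)] Exactly one edge at $u$ is negative.
\item[(ii)] A vertex joined to $u$ by a positive edge meets no negative edge.
\item[(iii)] If we delete $u$ and identify all its neighbors, every cycle still has positive even weight.
\end{enumerate}
\end{lemma}

\begin{proof}
Among simple paths of least weight, choose a path $P$ with the most edges, and let $u$ be its last vertex. Every terminal segment of $P$ has weight at most $0$, so the last edge is negative. A second negative edge at $u$ would extend $P$ or close a negative cycle. This proves (i).

Let $ux$ be positive. Then $x\notin P$, since otherwise there is a cycle of weight at most $1$. A negative edge $xy$ would either close a cycle of weight at most $0$, or extend $P$ by two edges of total weight $0$. This proves (ii).

A new cycle in (iii) comes from a path $Q$ that avoids $u$ and joins distinct neighbors $x,y$. Closing $Q$ through $u$ gives an old cycle. So the only case to exclude is that $ux$ and $uy$ are positive and $Q$ has weight $0$. By (ii), the first edge of $Q$ is positive, and the rest has weight $-1$.

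If $Q$ misses $P$, extend $P$ by $uy$ and then by this part of $Q$. The weight is unchanged and the path is longer, a contradiction. Otherwise let $z$ be the last vertex of $P$ on $Q$. The segment of $P$ from $z$ to $u$ forms a cycle with each of the two paths from $z$ to $u$ in $Q\cup ux\cup uy$. Each of those paths thus has weight at least $2$. But their weights sum to $2$.
\end{proof}

\begin{proposition}\label{prop:upper}
We have $b(K)\leq\lambda(D)$.
\end{proposition}

\begin{proof}
A \textit{layout} is a presentation of $K$ by a connected plane graph with weights $\pm1$ in which every cycle has positive even weight. Some negative edges are twist edges. They stand for twist regions, and each of their endpoints meets exactly two other edges, both positive. Every other edge is a single strand, and every other vertex $z$ is a disk containing a tangle $\tau_z$. The \textit{cost} of the layout is
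\[
\sum_z c(\tau_z)-2\cdot\#\{\text{negative strands}\}.
\]

Given a weighting $w$, subdivide each arc $e$ into $p$ positive and $q$ negative edges, with $p-q=w(e)$ and with the first and last edges positive. Put a trivial arc in each new vertex. Then $e$ contributes $(p+q-1)-2q=w(e)-1$ to the cost. So it suffices to show that every layout costs at least $2b(K)$. We induct on the number of negative edges.

Suppose there are none. The graph is bipartite. Raise the tangles of one class above the plane with their endpoints down, and lower the others with their endpoints up. All strands can be made monotone, so $K$ has $\sum c(\tau_z)$ critical points.

Otherwise, take $u$ from Lemma \ref{lem:star}, with negative edge $uu'$. By (ii), the positive edges at $u$ lead to disks, none of which is $u'$. Whenever two consecutive positive edges lead to different disks, join those disks by an empty band alongside the two edges. This merges all of them into one disk $W$. Placing the tangles side by side shows that the cost does not increase.

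The edges from $u$ to $W$ divide the rest of the sphere into sectors, one of which contains $uu'$. Anything in another sector is attached only to $W$. Lift it over the intervening strands into the sector of $uu'$. The new crossings form a braid next to $W$, and we absorb them without changing $c(\tau_W)$. Now $W$, $u$, $u'$ and the edges at $u$ lie in one disk, which we make a single vertex.

If $uu'$ is a twist edge, the new tangle is homeomorphic to $\tau_W$. If not, $u$ and $u'$ are disks. Stack $\tau_W$ above $\tau_u$ above $\tau_{u'}$, with only the strand $uu'$ leaving $\tau_u$ downward and $\tau_{u'}$ upward. By Lemma \ref{lem:rotate}, used twice, the new tangle satisfies
\[
c\leq c(\tau_W)+c(\tau_u)+c(\tau_{u'})-2,
\]
and one negative strand has disappeared. In both cases (iii) shows that we have a layout. It has fewer negative edges and no greater cost.
\end{proof}

\section{Estimation from folding: a lower bound for $\mu$}\label{sec:lower}
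\subsection{Stable colorings}
A nonempty set of faces is \textit{connected} if it is connected under adjacency. It is \textit{closed} if, whenever it contains both sides and one end of a twist region, it contains the other end.

\begin{definition}
A \textit{coloring} is a partition of the arcs into classes. It is \textit{stable} if, for each class, the set $\Phi$ of faces bordering its arcs is closed, and every arc between two faces of $\Phi$ belongs to the class. A \textit{tie} is a pair of arcs on a common face. A coloring \textit{respects} the tie if the two arcs are in the same class.

For a connected set $\Phi$ of at least two faces, let $\rho(\Phi)-1$ be the least number of ties such that every stable coloring respecting them puts all arcs between faces of $\Phi$ in one class. For a single face, put $\rho=0$.
\end{definition}

An adjacent pair has $\rho=1$. Adding the missing end to a set that contains both sides and one end does not increase $\rho$. Taking the union of two sets of ties, with one extra tie in the first case, gives
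\begin{equation}\label{eq:rho}
\rho(\Phi\cup\Psi)\leq
\begin{cases}
\rho(\Phi)+\rho(\Psi)&\text{if $\Phi,\Psi$ share a face,}\\
\rho(\Phi)+\rho(\Psi)-1&\text{if $\Phi,\Psi$ share an adjacent pair.}
\end{cases}
\end{equation}
The four faces at a twist region thus have $\rho\leq2$. Adding the other $t-2$ faces one at a time shows that $\rho(\F)\leq t$.

\begin{lemma}\label{lem:ties}
We have $\lambda(D)\leq\rho(\F)$.
\end{lemma}

\begin{proof}
Take ties realizing $\rho(\F)$. We run a process in which each class has a \textit{face set} and each arc has a counter $x(e)$. Initially every arc is its own class, its face set consists of its two faces, and $x(e)=1$. When classes merge, so do their face sets. First merge along the ties. Then apply the following moves as long as possible, using (b) only when (a) is unavailable.
\begin{enumerate}
\item[(a)] If a face set contains both faces of an arc $e$ in another class, merge the two classes and lower $x(e)$ by one.
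\item[(b)] If a face set contains both sides and exactly one end of $v$, add the other end. Mark the endpoint of the twist edge $v$ at the added face.
\end{enumerate}
After (b) and the ensuing moves (a), all four arcs at $v$ are in one class. So (b) is used at most once at each $v$. If it is never used at $v$, mark either endpoint.

The process ends in a stable coloring respecting the ties, so it ends with one class. Of the $2t-1$ merges, at most $\rho(\F)-1$ come from ties. Hence $\sum x(e)\leq\rho(\F)$.

Fix a cycle $\delta$ of $\Gamma$, and count the classes whose face sets meet both sides of $\delta$. Initially the count is the number of arcs of $\delta$. Merging classes always share a face, so no merge increases the count. A move (a) with $e\subset\delta$ decreases it by one. A move (b) can increase it, by one, only if $\delta$ contains both arcs at the marked vertex. Let $y(\delta)$ be the number of marked vertices at which $\delta$ contains both arcs. The final count is one, so
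\[
\sum_{e\subset\delta}x(e)+y(\delta)\geq1.
\]

For an arc $e$, let $w(e)$ be $2x(e)$ plus the number of its marked endpoints. Give twist edges weight $-1$. The weight of $\delta$ is twice the left side above, so $w$ is a weighting. Finally, $\frac12\sum(w(e)-1)=\sum x(e)$.
\end{proof}

\subsection{A square complex and a tree}
Start with two vertices $+,-$ and one \textit{white} edge from $+$ to $-$ for each face. Regard $\Theta_v$ and $\Theta'_v$ as theta subgraphs. Let $\phi_v:\Theta_v\to\Theta'_v$ be the following isomorphism. It sends $T_v$ to $B_v$. It fixes $L_v$ and $R_v$ if $n_v$ is even. It exchanges them, and exchanges the two vertices, if $n_v$ is odd.

Form a square complex $Y$ by attaching each $\Theta_v\times[0,1]$ along the inclusion and $\phi_v$. The new edges are \textit{shaded}. The squares over the circle $L_v\cup R_v$ form a torus $E_v$. Put $G=\pi_1(Y)$.

\begin{lemma}
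For each $v$ there is a loop $s_v$ in $E_v$, consisting of one shaded edge and $n_v$ white edges without backtracking, such that the group of $K$ is $G/N$, where $N$ is the normal closure of the $s_v$. The meridians are the images of the conjugates of the loops formed by two adjacent faces.
\end{lemma}

\begin{proof}
Use the Dehn presentation with base points above and below the diagram. Let $F_0=T,F_1,\dots,F_{n_v}=B$ be the faces of $D$ along $v$. After possibly exchanging the names $L$ and $R$, the relations are $F_{i+1}=LF_i^{-1}R$. Eliminating the bigons leaves
\[
B=(LR^{-1}L\cdots)\,T^{\pm1}\,(\cdots RL^{-1}R),
\]
with $n_v$ letters in each bracket and exponent $(-1)^{n_v}$.

Choose $s_v$ to equate a shaded edge with the path of $n_v$ steps around the circle, taking $R$ forward and $L$ backward. The two shaded edges give freely homotopic loops. After we eliminate them, the squares over $L$ and $R$ give trivial relations, and the square over $T$ gives the displayed one.
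\end{proof}

The link of each vertex of $Y$ is the incidence graph between the vertices and the triangles of $\Delta$. Thus the white edges at a vertex are labeled by faces, and the shaded edges by triangles. This link is simple and bipartite, so the universal cover $\tY$ is CAT(0). Each $E_v$ is locally convex.

We use the following standard facts about CAT(0) square complexes; see \cite{Wise}.
\begin{itemize}
\item Hyperplanes separate and have convex carriers. Local isometries lift to convex embeddings. Three pairwise intersecting convex subcomplexes have a common vertex.
\item The first edges of two combinatorial geodesics with the same endpoints are equal or span a square.
\item An edge at a vertex of a convex subcomplex lies in it exactly when its hyperplane crosses it.
\item Each vertex has a unique nearest vertex in a convex subcomplex, its \textit{gate}. The endpoints of an edge have the same gate if its hyperplane misses the subcomplex. Otherwise their gates are adjacent, and a strip of squares runs along geodesics from the gates to the edge.
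\end{itemize}

A \textit{plane} is a hyperplane of $\tY$ dual to white edges. Planes are pairwise disjoint, so they are the edges of a dual tree $\W$. A white path whose labels alternate between the two vertices of an edge of $\Delta$ is a geodesic. The bi-infinite sequence of planes that it crosses is called a \textit{line}. The line is an \textit{axis} if the two labels are the sides of a twist region.

\begin{lemma}\label{lem:lines}
Suppose two planes are consecutive on a line and are dual to edges $e,e'$ at a common vertex. Then the alternating path through $e,e'$ represents that line. In particular, distinct lines share at most one plane. Axes correspond bijectively to the lifts of the tori $E_v$.
\end{lemma}

\begin{proof}
The two carriers intersect in a convex subcomplex without white edges. Each edge of it spans squares with edges dual to both planes, so both labels belong to its triangle. The lift of $\Theta_v\times[0,1]$ then contains a strip between the alternating paths at its two endpoints. These paths cross the same planes. If either pair of labels is a pair of sides, it is $\{L_v,R_v\}$, and the strip lies in a lift of $E_v$.
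\end{proof}

The stabilizer of an axis $\ell$ is therefore a conjugate of some $\pi_1(E_v)$, acting by translations. It contains a conjugate $s_\ell$ of $s_v$, with translation length $n_\ell=n_v$.

\begin{lemma}\label{lem:green}
Suppose every $n_v\geq7$. For a vertex $o$ of $\W$ and $1\neq\nu\in N$, the segment $[o,\nu o]$ shares at least $n_\ell-3$ edges with some axis $\ell$.
\end{lemma}

\begin{proof}
Cone off every axis using equilateral triangles. The group $G$ acts on the resulting simply connected complex $X$. After barycentric subdivision, form the quotient complex of groups, and divide each apex group by $\langle s_\ell\rangle$. The other local groups at an apex fix a point of $\ell$, so they still inject. The new complex of groups has fundamental group $G/N$.

The link of an apex in the local development is a circle of length $n_\ell\pi/3>2\pi$. The link of a vertex of $\W$ is a graph with edges of length $2\pi/3$, and it is simple by Lemma \ref{lem:lines}. So the complex of groups is nonpositively curved, hence developable \cite[III.$\mathcal C$.4.17]{BH}. Thus $N$ acts freely on $\W$, and $X/N$ is a simply connected polygonal complex with 1-skeleton $\W/N$. Its polygons have at least seven sides, and its pieces are single edges.

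The segment $[o,\nu o]$ projects to a closed path that can backtrack only at its base point. Greendlinger's lemma \cite{MW} says that a reduced disk diagram for it is a single polygon, or has at least two features that are spurs or shells with at most three inner pieces. In either case, the path contains all but at most three edges of a polygon as a subpath. Lift this subpath to $\W$.
\end{proof}

Let $\Pl$ be the graph whose vertices are the planes, two being \textit{neighbors} if they are consecutive on a line. It is connected because $\Delta$ is. Neighbors share a vertex of $\W$. So a connected subset of $\Pl$ is the edge set of a subtree, and a path in $\Pl$ between the two sides of a plane passes through that plane.

\subsection{Stacks}
\begin{definition}
A \textit{stack} $Z$ is a finite tree whose vertices $a$ are labeled by connected sets of faces $\Phi_a$. Each edge, called a \textit{rung}, has a direction $a\to b$ and is labeled by a twist region $v$. It \textit{carries} those $f\in\Phi_a\cap\Theta_v$ with $\phi_v(f)\in\Phi_b$, and it must carry at least one face. A rung is a \textit{pass} if it carries an adjacent pair. The \textit{size} of the stack is
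\[
\|Z\|=\sum_a\rho(\Phi_a)-\#\{\text{passes}\}.
\]
\end{definition}

Both endpoints of a pass have $\rho\geq1$. Rooting the tree at $a$ therefore gives
\begin{equation}\label{eq:size}
\|Z\|\geq\rho(\Phi_a)\geq0\qquad\text{for every vertex }a.
\end{equation}

Whenever $L_v,R_v\in\Phi_a$, we also attach a \textit{loop} $a\to a$ labeled $v$. Loops do not count toward the size. The stack then defines a graph mapping to $Y$. Each $a$ gives two vertices $a^\pm$ joined by the white edges $\Phi_a$. Each rung or loop $a\to b$ labeled $v$ gives two shaded edges, from $a^\pm$ to $b^{\phi_v(\pm)}$.

A stack is \textit{placed} if we have chosen a lift of the universal cover of this graph to $\tY$. It then determines a subgroup $H_Z\leq G$ and a set $A_Z$ of planes crossed. The set $A_Z$ is connected in $\Pl$ and $H_Z$-invariant.

Call $Z$ \textit{reduced} if the following three conditions hold. Every $\Phi_a$ is closed. Every rung satisfies $\phi_v(\Phi_a\cap\Theta_v)=\Phi_b\cap\Theta'_v$. Counting loops, at most one edge with a given label leaves each vertex, and at most one enters.

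\begin{lemma}\label{lem:merge}
If placed stacks $Z_1,Z_2$ cross a common plane, there is a placed reduced stack $Z$ with $H_Z\geq\langle H_{Z_1},H_{Z_2}\rangle$ and $\|Z\|\leq\|Z_1\|+\|Z_2\|$.
\end{lemma}

\begin{proof}
The lifts contain white edges dual to that plane. Join them by a strip of squares, and join the two trees by the corresponding path of rungs, labeling new vertices by single faces. If the two white edges coincide, identify the two vertices instead. Identified vertices always receive the union of their labels. By \eqref{eq:rho}, the size is at most $\|Z_1\|+\|Z_2\|$.

Now repeatedly apply the first available move below.
\begin{enumerate}
\item If a label is not closed, add a missing end. This does not increase $\rho$.
\item If an endpoint of a rung labeled $v$ has a loop labeled $v$, identify the endpoints of the rung and fold it onto the loop. The label at the loop is closed. So the two labels share a face, and they share an adjacent pair if the rung was a pass.
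\item Suppose a rung has $\phi_v(\Phi_a\cap\Theta_v)\neq\Phi_b\cap\Theta'_v$. Each of these sets is a single face or an adjacent pair, and they meet in one face. Add a missing face at one endpoint. This raises $\rho$ by at most one and turns the rung into a pass.
\item If two rungs with the same label both leave or both enter a vertex, fold them together. They carry the same faces. So the merged labels share a face, and they share an adjacent pair if the rungs were passes.
\end{enumerate}
By \eqref{eq:rho}, no move increases the size. Each move gives a map of graphs over $Y$, so the subgroup can only grow. Each move removes a vertex or enlarges a label, so the process ends in a reduced stack.
\end{proof}

The next lemma is where planarity enters the lower bound.

\begin{lemma}\label{lem:sides}
Let $Z$ be a placed reduced stack, with $H=H_Z$ and $A=A_Z$.
\begin{enumerate}
\item[(i)] $H$ acts freely on the set of components of $\Pl\setminus A$.
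\item[(ii)] A line that meets $A$ but is not contained in it meets it in one plane. Its two remaining rays lie in components of $\Pl\setminus A$ from different $H$-orbits.
\item[(iii)] If an axis $\ell$ is contained in $A$, then $s_\ell\in H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Add a square for each face carried by a rung or loop. Since $Z$ is reduced, the resulting complex maps to $Y$ by a local isometry. Its universal cover is a convex subcomplex $\tZ\subset\tY$, with deck group $H$. We will map $\Pl\setminus A$ to a set on which $H$ acts freely.

For each $a$, take a spanning tree of $\Phi_a$ made of adjacent pairs, and add all pairs of sides contained in $\Phi_a$. This is a connected subgraph of $\Delta$. Call its complementary components the \textit{regions} at $a$. Each triangle, and each vertex of $\Delta$ outside $\Phi_a$, lies in one region, which we denote by square brackets. If $f\notin\Phi_a$ belongs to a triangle $\Theta$, then $[f]=[\Theta]$.

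Form a graph $\C_0$ whose vertices are the pairs $(a,\kappa)$, with $\kappa$ a region at $a$. Each rung or loop $a\to b$ labeled $v$ joins $(a,[\Theta_v])$ to $(b,[\Theta'_v])$. The loops at $a$ are dual to the edges outside a spanning tree of a plane graph, so they join the regions at $a$ in a tree. Hence $\C_0$ is a tree.

Define $\C$ in the same way from the vertices and shaded edges of $\tZ$. Then $\C\to\C/H\to\C_0$ are coverings, the second of degree two. Since $\C_0$ is a tree, $H$ acts freely on $\pi_0(\C)$. Moreover,
\begin{equation}\label{eq:twins}
\begin{gathered}
\text{if $p\bar p$ is a white edge of $\tZ$, then the components}\\
\text{of $(p,\kappa)$ and $(\bar p,\kappa)$ lie in different $H$-orbits.}
\end{gathered}
\end{equation}

Let $y\notin\tZ$ be a vertex with gate $p$. Let $\chi(y)\in\pi_0(\C)$ be the component of $(p,[e])$, where $e$ is the label of the first edge of a geodesic from $p$ to $y$. Two different first edges span a square, so they give the same region.

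Suppose $y,y'\notin\tZ$ are joined by an edge that is not dual to a plane of $A$. Then $\chi(y)=\chi(y')$. Indeed, if its hyperplane misses $\tZ$, a geodesic from the common gate to one endpoint extends to the other. Otherwise the edge is shaded, and the gates are joined by a shaded edge of $\tZ$. The two first edges are then opposite white sides of a square on that edge, so they define adjacent vertices of $\C$.

Now let $z\notin A$ be a plane. The side of its carrier away from $\tZ$ is connected. So $\chi$ takes a single value $\chi(z)$ on the vertices of the carrier outside $\tZ$. Let $z,z'\notin A$ be neighbors, dual to edges labeled $f,f'$ at a vertex $y$. If $y\notin\tZ$, both values equal $\chi(y)$. If $y\in\tZ$, they are the components of $(y,[f])$ and $(y,[f'])$, which agree because $f,f'$ lie in a triangle. So $\chi$ is equivariant and constant on components of $\Pl\setminus A$. This proves (i).

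Suppose two consecutive planes of a line belong to $A$. Their carriers and $\tZ$ have a common vertex, where both dual edges lie in $\tZ$. By Lemma \ref{lem:lines}, the line is represented by a path whose two labels belong to one $\Phi_a$. So the whole line lies in $A$. If it is an axis, the loop at $a$ supplies the torus, which proves (iii).

Otherwise, since $A$ is a subtree, a line meeting $A$ does so in one plane. Let $y\bar y$ be the edge dual to that plane on a representing path, and let $f$ be the other label of the path. If this edge lies in $\tZ$, the values of $\chi$ on the two rays are the components of $(y,[f])$ and $(\bar y,[f])$. If not, they are $\chi(y)$ and $\chi(\bar y)$. In that case the gates are joined by a white edge, and the first edges of the strip are shaded edges labeled by the same triangle. In both cases \eqref{eq:twins} proves (ii).
\end{proof}

\subsection{Generating sets of meridians}
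\begin{proposition}\label{prop:lower}
If $r$ meridians generate the group of $K$ and every $n_v\geq7r+11$, then $\rho(\F)\leq r$.
\end{proposition}

\begin{proof}
A \textit{system} consists of placed reduced stacks $Z_1,\dots,Z_k$, with groups $H_i$ and sets of planes $A_i$, together with a finite set $S\subset\Pl$. We require that
\begin{itemize}
\item $\sum\|Z_i\|\leq r$,
\item $H=\langle H_1,\dots,H_k\rangle$ maps onto $G/N$, and
\item $\Lambda=S\cup A_1\cup\dots\cup A_k$ is connected.
\end{itemize}
Each meridian lifts to a stack with one vertex, labeled by an adjacent pair. So there is a system with $k=r$.

Let $d_i$ be the number of components of $\Pl\setminus A_i$ that meet $\Lambda$. Fix a system that is \textit{extremal}, meaning that it minimizes $(k,|S|,\sum d_i)$ lexicographically. By Lemma \ref{lem:merge}, the sets $A_1,\dots,A_k,S$ are pairwise disjoint. The set $U=H\Lambda$ is connected, so it is a subtree of $\W$.

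Let $C$ be a component of $\Pl\setminus A_i$, and let $h\in H_i$. A \textit{swing} applies $h$ to every stack and every element of $S$ lying in $C$. The result is a system with the same $H$ and $U$.

The sets $\Lambda'=A_i\cup(\Lambda\cap C)$ and $\Lambda''=\Lambda\setminus C$ are connected and meet in $A_i$. By minimality of $k$ and $|S|$, the sets $h\Lambda'$ and $\Lambda''$ also meet only in $A_i$. For $j\neq i$, the one not containing $A_j$ lies in the same component of $\Pl\setminus A_j$ as $A_i$, both before and after the swing. So $d_j$ is unchanged. Since $d_i$ cannot increase, swings preserve extremality. Moreover, the components of $\Pl\setminus A_i$ that meet $\Lambda$ lie in different $H_i$-orbits, since otherwise a swing would decrease $d_i$.

\medskip
\textbf{Claim 1}: An $H$-translate of $A_i$ that meets $A_j$ equals $A_j$. If $z\in\Lambda$ has a neighbor $z'\in U\setminus\Lambda$, then $z\in A_i$ and $z'\in H_i\Lambda$ for some $i$.

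Let $D_i$ be the union of the components of $\Pl\setminus A_i$ that meet $\Lambda$, and let $O_i$ be the union of the others. By the last paragraph and Lemma \ref{lem:sides}(i), $hD_i\subset O_i$ for $1\neq h\in H_i$. For $j\neq i$, the set $A_i\cup O_i$ is connected and misses $A_j$, so it lies in $D_j$. Consequently, if $1\neq h_a\in H_{i_a}$ with consecutive indices distinct, then
\[
h_1\cdots h_m(\Lambda\setminus A_{i_m})\subset O_{i_1}.
\]
Since $O_{i_1}$ misses $\Lambda$, the first assertion follows.

For the second, write $z'=h_1\cdots h_my$ with $y\in\Lambda$ and $m$ minimal. Then $y\notin A_{i_m}$, so $z'\in O_{i_1}$, which forces $z\in A_{i_1}$. If $m\geq2$, the same reasoning for $h_1^{-1}z\in A_{i_1}$ and $h_1^{-1}z'$ gives $h_1^{-1}z\in A_{i_2}$. This is impossible, so $m=1$.

\medskip
Call a line \textit{inner} if it lies in an $H$-translate of some $A_i$.

\medskip
\textbf{Claim 2}: Let $z_1,\dots,z_q\in U$ be consecutive planes of a line that is not inner. After swings and a translation by an element of $H$, they all lie in $\Lambda$.

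Translate so that $z_1\in\Lambda$. Suppose $z_1,\dots,z_j\in\Lambda$ and $z_{j+1}\notin\Lambda$. By Claim 1, $z_j\in A_i$ and $z_{j+1}=hy$, with $h\in H_i$ and $y\in\Lambda\setminus A_i$. Swing the component containing $y$ by $h$. By Lemma \ref{lem:sides}(ii), the planes $z_1,\dots,z_{j-1}$ lie in a component from a different orbit, so they stay in $\Lambda$. Continue by induction.

\medskip
\textbf{Claim 3}: If $U$ contains $n_\ell-4$ consecutive planes of an axis $\ell$, then $s_\ell\in H$.

By Lemma \ref{lem:sides}(iii), it suffices to show that $\ell$ is inner. Suppose not. Index its planes by integers. By Claim 2 we may assume $z_1,\dots,z_q\in\Lambda$, where $q=n_\ell-4\geq7(k+1)$.

Each subtree $A_i$ shares at most one edge with $\ell$. So its nearest-point projection to $\ell$ is a vertex or an edge. Among $k+1$ disjoint runs of seven edges, some run $z_a,\dots,z_{a+6}$ has an interior missing all $k$ projections. These seven planes belong to $S$.

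Let $\Lambda_-$ consist of $z_a$ and the planes of $\Lambda$ on the side of $z_a$ away from the run. Define $\Lambda_+$ likewise from $z_{a+6}$. Both sets are connected, each $A_i$ lies in one of them, $z_1\in\Lambda_-$, and $z_q\in\Lambda_+$. Choose $s=s_\ell^{\pm1}$ so that $sz_q=z_{-4}$. Then
\[
\Lambda_-\cup s\Lambda_+\cup\{z_{-3},z_{-2},z_{-1},z_0\}
\]
is connected. Translating the stacks in $\Lambda_+$ by $s\in N$ does not change their images in $G/N$, so we obtain a new system. We have removed at least the five planes $z_{a+1},\dots,z_{a+5}$ from $S$ and added at most four. This contradicts extremality.

\medskip
\textbf{Claim 4}: Every label of $Z_1$ equals $\F$.

Otherwise there are adjacent faces $f\in\Phi_a$ and $f'\notin\Phi_a$. Take a vertex $p$ over $a$ in the lift of $Z_1$, and let $\ell_0$ be the line of the path through $p$ with labels $f,f'$. It meets $A_1$ and is not contained in $A_1$. By Claim 1, it is not inner.

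Let $g\in G$ move $p$ two steps along this path, starting with $f$. Let $o$ be the vertex of $\W$ containing $p$. The segment $[o,go]$ has two edges, and the first lies in $U$.

Since $H$ maps onto $G/N$, there is $h\in H$ with $gh^{-1}\in N$. Choose it to minimize the distance from $ho$ to $go$. If $g\neq h$, then $[ho,go]$ shares at least $n_\ell-3$ edges with an axis $\ell$, by Lemma \ref{lem:green}. All edges of this segment except possibly the last lie in $U$. So $s_\ell\in H$ by Claim 3. The overlap is longer than $n_\ell/2$, so replacing $h$ by one of $s_\ell^{\pm1}h$ shortens the distance. Therefore $g=h\in H$.

The subtree $U$ is thus $g$-invariant and contains all of $\ell_0$. By Claim 2, arbitrarily long segments of $\ell_0$ lie in the sets $\Lambda$ of extremal systems with the same orbits of stacks. But each such $\Lambda$ contains at most $|S|+k$ planes of $\ell_0$. This contradiction proves the claim.

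\medskip
By Claim 4 and \eqref{eq:size}, $\rho(\F)\leq\|Z_1\|\leq r$.
\end{proof}

\section{Computing the bridge number}\label{sec:compute}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:upper} and Lemma \ref{lem:ties} give
\begin{equation}\label{eq:chain}
\mu(K)\leq b(K)\leq\lambda(D)\leq\rho(\F)\leq t.
\end{equation}
If $\mu(K)<\lfloor(n-4)/7\rfloor$, then $n\geq7\mu(K)+11$. Proposition \ref{prop:lower} then gives $\rho(\F)\leq\mu(K)$, so $\mu(K)=\lambda(D)$.
\end{proof}

\begin{corollary}
Fix $r$. For prime, twist-reduced diagrams with at least two twist regions, each having at least $7r+11$ crossings, the conditions $b(K)\leq r$ and $\mu(K)\leq r$ are equivalent. They can be decided in polynomial time.
\end{corollary}

\begin{proof}
By \eqref{eq:chain} and Proposition \ref{prop:lower}, both are equivalent to $\rho(\F)\leq r$. There are $O(t^{2r-2})$ sets of at most $r-1$ ties. For each, run the process in the proof of Lemma \ref{lem:ties}, which makes fewer than $3t$ moves. Every merge is forced in every stable coloring respecting the ties. So $\rho(\F)\leq r$ exactly when some run ends with one class.
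\end{proof}

For instance, separating bridge number three from bridge number four, the classification task of \cite{PVN}, has an exact polynomial-time solution on these diagrams once $n\geq32$.

Boden and Gaudreau \cite{BG} asked whether the welded bridge number of a classical knot equals its bridge number, and observed that it lies between $\mu$ and $b$. The answer is therefore yes for the knots of Theorem \ref{thm:main} with $n\geq7\lambda(D)+4$.

\section{Conclusions}\label{sec:concl}
For a prime, twist-reduced diagram with enough crossings in every twist region, the twist graph alone determines both the bridge number and the meridional rank. The theorem does not settle the conjecture for diagrams with short twist regions, and in particular it does not reach the tabulated knots used in \cite{PVN}.

We have not tried to optimize the constant $7$, and we do not know the least amount of twisting for which the formula holds. It would be interesting to know whether a threshold independent of the diagram suffices for alternating links. Another question is whether a version of $\lambda$ for nonplanar twist graphs computes the second bridge number of highly twisted virtual knots.

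\begin{thebibliography}{99}
\bibitem{AO} G.~N. Arzhantseva and A.~Yu. Ol'shanskii, Generality of the class of groups in which subgroups with a lesser number of generators are free, \textit{Mat. Zametki} 59 (1996).
\bibitem{BBK} S. Baader, R. Blair and A. Kjuchukova, Coxeter groups and meridional rank of links, \textit{Math. Ann.} 379 (2021).
\bibitem{BBKM} S. Baader, R. Blair, A. Kjuchukova and F. Misev, The bridge number of arborescent links with many twigs, \textit{Algebr. Geom. Topol.} 23 (2023).
\bibitem{BKP} R. Blair, A. Kjuchukova and E. Pfaff, The plain sphere number of a link, preprint, 2025.
\bibitem{BKVV} R. Blair, A. Kjuchukova, R. Velazquez and P. Villanueva, Wirtinger systems of generators of knot groups, \textit{Comm. Anal. Geom.} 28 (2020).
\bibitem{BG} H.~U. Boden and A.~I. Gaudreau, Bridge numbers for virtual and welded knots, \textit{J. Knot Theory Ramifications} 24 (2015).
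\bibitem{BDJW} M. Boileau, E. Dutra, Y. Jang and R. Weidmann, Meridional rank of knots whose exterior is a graph manifold, \textit{Topology Appl.} 228 (2017).
\bibitem{BZie} M. Boileau and H. Zieschang, Nombre de ponts et g\'en\'erateurs m\'eridiens des entrelacs de Montesinos, \textit{Comment. Math. Helv.} 60 (1985).
\bibitem{BZim} M. Boileau and B. Zimmermann, The $\pi$-orbifold group of a link, \textit{Math. Z.} 200 (1989).
\bibitem{BH} M.~R. Bridson and A. Haefliger, \textit{Metric Spaces of Non-Positive Curvature}, Springer, 1999.
\bibitem{FP} D. Futer and J.~S. Purcell, Links with no exceptional surgeries, \textit{Comment. Math. Helv.} 82 (2007).
\bibitem{GGLW} H. Gao, S. Gu, Z. Li and J. Wang, Meridional ranks of iterated Whitehead doubles, arXiv:2611.15673.
\bibitem{JM} J. Johnson and Y. Moriah, Bridge distance and plat projections, \textit{Algebr. Geom. Topol.} 16 (2016).
\bibitem{Kirby} R. Kirby (ed.), Problems in low-dimensional topology, in \textit{Geometric Topology (Athens, GA, 1993)}, Amer. Math. Soc., 1997.
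\bibitem{Lackenby} M. Lackenby, The volume of hyperbolic alternating link complements, with an appendix by I. Agol and D. Thurston, \textit{Proc. London Math. Soc.} 88 (2004).
\bibitem{LM} M. Lustig and Y. Moriah, Generalized Montesinos knots, tunnels and $\mathcal N$-torsion, \textit{Math. Ann.} 295 (1993).
\bibitem{MW} J.~P. McCammond and D.~T. Wise, Fans and ladders in small cancellation theory, \textit{Proc. London Math. Soc.} 84 (2002).
\bibitem{PVN} P. Pongtanapaisan, H. Vo and T. Nguyen, Learning bridge numbers of knots, arXiv:2405.05272.
\bibitem{RZ} M. Rost and H. Zieschang, Meridional generators and plat presentations of torus links, \textit{J. London Math. Soc.} 35 (1987).
\bibitem{Sebo} A. Seb\H{o}, A quick proof of Seymour's theorem on $t$-joins, \textit{Discrete Math.} 64 (1987).
\bibitem{Stallings} J.~R. Stallings, Topology of finite graphs, \textit{Invent. Math.} 71 (1983).
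\bibitem{TT} S.~A. Taylor and M. Tomova, Additive invariants for knots, links and graphs in 3-manifolds, \textit{Geom. Topol.} 22 (2018).
\bibitem{Wise} D.~T. Wise, \textit{From Riches to Raags: 3-Manifolds, Right-Angled Artin Groups, and Cubical Geometry}, Amer. Math. Soc., 2012.
\end{thebibliography}
\end{document}
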